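\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\MM}{\mathfrak{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\tP}{\widetilde{P}}

\title{Minimax Regret of Storage Control with Logarithmic Utilities and
Unrestricted Gains:\\ A Cube-Root Law and a Moment Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the storage model of Asgari and Neely when the reward is the Shannon
rate $\log(1+\gamma_tu_t)$ or, more generally, the logarithm of a positive concave
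function of the action. Arrivals and gains are adversarial, and no bound is placed
on the gains. For every retention coefficient, the minimax regret against simplex
disturbance-action control (SDAC) policies of memory $H$ is
$\Theta(H^{2/3}T^{1/3})$ when $T$ is large and $2\le H\le T/\log^{30}T$. Without
the storage constraint, logarithmic regret would be achievable. We also find the
regret exponent of every fixed class of two or more finite-memory SDAC policies
that spend each arrival in full. It equals $1/(2r+1)$, where the $r$-th moment of
the holding time is the first that varies over the class. The bounds match within
a constant factor if $r=1$ or the policy parameters have bounded ratios, and within
a factor $O(\log T)$ otherwise. The lower bounds hold even if all arrivals and the
current gain are known before acting. They also hold with gains at most $6/5$ for
a retention coefficient that depends on $T$. We do not determine the rate when
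both the retention coefficient and a gain bound are fixed.
\end{abstract}

\begin{IEEEkeywords}
Online control, storage systems, energy harvesting, minimax regret, exp-concave
costs, universal portfolios.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation and Problem Setting}
\IEEEPARstart{A}{transmitter} powered by harvested energy must decide how long to
hold each unit of energy before using it. Asgari and Neely \cite{sdac} posed this
as an online control problem and introduced \emph{Simplex Disturbance-Action
Control} (SDAC) policies as its benchmark. For convex Lipschitz costs, they proved
that the optimal regret over $T$ rounds grows as $\sqrt T$. A follow-up paper
\cite{cumulative} found the optimal dependence on the retention time and removed
the dependence on the policy memory.

Both lower bounds use affine costs. In energy-harvesting communication, the usual
cost is the negative Shannon rate $-\log(1+\gamma_tu_t)$, where $u_t$ is the energy
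used and $\gamma_t$ is the channel gain. For this cost, the upper bounds of
\cite{sdac,cumulative} are of order $\sqrt T$ and grow linearly with the largest
gain. We ask how far they can be improved.

There is reason to hope for a large improvement. An SDAC action is the inner
product of a simplex vector with a nonnegative vector of past arrivals. The
Shannon rate of an SDAC policy is therefore the log return of a portfolio, and
Cover's algorithm \cite{cover} has logarithmic regret for such returns with no
bound on their size. Its actions, however, may require more energy than the
battery holds.

We determine the price of that constraint. The dependence on the gains and on the
retention coefficient can be removed entirely, and the horizon dependence can be
lowered at the same time to $T^{1/3}$. No bound with this uniformity can do better.
For restricted policy classes, the exponents $1/5,1/7,\ldots$ appear as well.

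\subsection{Model and Information Pattern}
The stored amount obeys $x_{t+1}=\alpha x_t-u_t+w_t$, and each action is limited by
$0\le u_t\le\alpha x_t$. The arrival $w_t$ and the cost $-\log f_t(u)$ become known
once $u_t$ has been chosen. Here $f_t$ is any positive concave function, and the
cost does not depend on the state. An SDAC policy with parameter $\m$ spends a
share $m_i$ of each arrival, net of leakage, $i$ rounds later. If the shares sum to
one, then $\m$ is the distribution of a \emph{holding time}.
Section~\ref{sec:model} gives the definitions.

\subsection{Contributions}
\begin{itemize}
\item \textbf{A cube-root law.}
For every $\alpha>0$, with unrestricted gains, the minimax regret against SDAC
policies of memory $H$ is $\Theta(H^{2/3}T^{1/3})$ for large $T$ and
$2\le H\le T/\log^{30}T$. The constants are universal. The same rate holds within a
factor $O(\log^4T)$ for all $2\le H\le T$; see Corollary~\ref{cor:full}.
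Corollary~\ref{cor:fraction} gives the exact order for fixed-fraction policies
whose fraction is bounded away from zero.

\item \textbf{A moment hierarchy.}
Fix a class of holding-time distributions on $\{1,\ldots,H\}$. Suppose that the
moments of order below $r$ are constant on the class and that the $r$-th moment has
spread $\Delta>0$. For large $T$, the minimax regret has order
$(\Delta^2T)^{1/(2r+1)}$. A gap of at most $O(\log T)$ remains only when $r\ge2$ and
the parameters have unbounded ratios. Every $r\ge1$ occurs; see
Corollary~\ref{cor:hierarchy}. In particular, regret is polynomial against any two
distinct policies of this kind, although it would be at most $\log2$ without the
storage constraint.

\item \textbf{Lower bound and controller.}
The lower bound, Theorem~\ref{thm:lower}, uses two policies and Shannon costs. It
covers randomized controllers that know all arrivals and the current gain. For a
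suitable $\alpha$ depending on $T$, it needs only gains in $[0,6/5]$. The upper
bound, Theorem~\ref{thm:upper}, is attained by a deterministic controller that
learns different moments of the holding time at different speeds. We make no claim
of computational efficiency for it.
\end{itemize}

\subsection{Related Work}

\paragraph{Storage control}
The model, the SDAC class, its truncation, and its relation to fixed-fraction
policies are from \cite{sdac}. For general convex costs with fixed Lipschitz
constants and $\alpha\in[1/2,1)$, the minimax regret is
$\Theta(\sqrt T\min\{T,(1-\alpha)^{-1}\}^{3/2})$ \cite{cumulative}. Those costs may
depend on the state. Ours do not, and they have curvature but no Lipschitz bound.
Our lower bound follows \cite{sdac,cumulative,kumar} in using random signs, with
one sign per block as in the latter two papers. With curved costs, the two
comparators must take nearly equal actions while storing different amounts. The
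moments decide how well this can be arranged.

\paragraph{Fast rates in online control}
Regret bounds for disturbance-action policies go back to Agarwal et al.\
\cite{agarwal}. For known unconstrained systems, polylogarithmic regret is possible
with fixed quadratic costs \cite{foster} and with strongly convex costs
\cite{simchowitz}. The closest precedent for our cube root is also due to
Simchowitz \cite{simchowitz}. For exp-concave losses, he shows that regret plus
Euclidean movement is $\Omega(T^{1/3})$ and that a tuned online Newton step attains
this rate. There the bound limits a method of analysis, and the control problem
itself has smaller regret. Here movement is not charged, and the lower bound applies
to every feasible controller.

\paragraph{Portfolios and hierarchical weights}
Exponential weights give logarithmic regret for portfolios \cite{cover} and for
exp-concave losses \cite{hak}. Our controller borrows the idea of chaining such
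weights over several scales \cite{cbl,gaillard}. Nested soft maxima appear in
\cite{nested}, and trees are used to control movement in \cite{koren}. We add a
tree defined by moments and a smoothing in time, which together cancel the leading
terms of the resource deficit.

\paragraph{Energy harvesting and scheduling}
Ozel et al.\ \cite{ozel} describe optimal offline transmission by directional
water-filling. Shaviv and \"Ozg\"ur \cite{shaviv} show that a fixed-fraction policy
is nearly optimal for i.i.d.\ arrivals. Filters with nonnegative coefficients
summing to one appear in delay-constrained scheduling \cite{khojastepour}. Our hard
instance makes the reciprocal water level a supermartingale, which is the classical
optimality condition for saving under a borrowing constraint \cite{schechtman}.

\section{Model and Regret Benchmark}
\label{sec:model}

Let $[n]\triangleq\{1,\ldots,n\}$. Logarithms are natural unless a base is shown,
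and $0^0=1$. Fix a known horizon $T\ge2$ and a known retention coefficient
$\alpha>0$. The dynamics and the action constraint are
\begin{equation}
\label{eq:dynamics}
x_1=0,\qquad x_{t+1}=\alpha x_t-u_t+w_t,\qquad 0\le u_t\le\alpha x_t,
\end{equation}
with $w_t\in[0,1]$ for $t\in[T]$ and $w_t=0$ for $t\le0$. The cost at time $t$ is
$-\log f_t(u_t)$, where $f_t:[0,\infty)\to(0,\infty)$ is concave. A causal
controller chooses $u_t$ from $(w_s,f_s)_{s<t}$ and its own randomness. A
\emph{Shannon cost} has $f_t(u)=1+\gamma_tu$ with $\gamma_t\ge0$.

A positive concave function on $[0,\infty)$ is nondecreasing and satisfies
$f_t(\theta u)\ge\theta f_t(u)$ for $\theta\in[0,1]$. Hence
\begin{equation}
\label{eq:scale}
u'\ge\theta u\quad\Longrightarrow\quad f_t(u')\ge\theta f_t(u),
\qquad\theta\in[0,1].
\end{equation}

Following \cite{sdac}, let $\mathcal M_H$ be the set of nonnegative vectors
$\m=(m_1,\ldots,m_H)$ with sum at most one, where $H=\infty$ is allowed. The SDAC
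policy with parameter $\m$ plays
\[
u_t(\m)\triangleq\sum_{i=1}^Hm_i\alpha^iw_{t-i}.
\]
Vectors are padded with zeros when the memory is increased. For a nonempty class
$\cC\subseteq\mathcal M_\infty$ known to the controller, define
\[
\Reg_T(\cC)\triangleq\sup_{\m\in\cC}\sum_{t=1}^T
\log\frac{f_t(u_t(\m))}{f_t(u_t)},
\qquad
\MM_T(\cC)\triangleq\inf_{\mathcal A}\sup_{(w_t,f_t)_{t\le T}}
\E_{\mathcal A}\bigl[\Reg_T(\cC)\bigr].
\]
The infimum ranges over causal feasible controllers, possibly randomized, and the
supremum over sequences fixed in advance. Our upper bounds hold for all $f_t$ and
our lower bounds use Shannon costs. All bounds on $\MM_T$ therefore remain valid if
only Shannon costs are allowed.

\section{Holding-Time Moments of SDAC Policies}
\label{sec:moments}

\subsection{Lossless Coordinates}
Proofs for this section are in Appendix~\ref{app:moments}.

\begin{lemma}[Rescaling and per-arrival feasibility]
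\label{lem:rescale}
For any $b>0$, the variables
\[
\hat x_t=b\alpha^{1-t}x_t,\qquad \hat u_t=b\alpha^{-t}u_t,\qquad
\hat w_t=b\alpha^{-t}w_t,\qquad \hat f_t(u)=f_t(\alpha^tu/b)
\]
satisfy \eqref{eq:dynamics} with retention coefficient one. SDAC parameters and
costs are unchanged. When the retention coefficient is one, the actions
$u_t=\sum_i\theta_{t,i}w_{t-i}$ are feasible whenever $\theta_{t,i}\ge0$ and
\begin{equation}
\label{eq:diagonal}
\sum_{i\ge1}\theta_{s+i,i}\le1\qquad\text{for every }s\ge1.
\end{equation}
\end{lemma}

Unless stated otherwise, constructions and proofs use these \emph{lossless
coordinates}: the retention coefficient is one and the arrivals are arbitrary
nonnegative numbers. Any finite lossless instance corresponds to an instance with
the given $\alpha$ and $w_t\le1$, by taking $b$ large.

\subsection{The Order of a Policy Class}
For finite $H$, let $\Sigma_H\subset\mathcal M_H$ contain the vectors whose sum is
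exactly one. Every vector in $\mathcal M_H$ is dominated coordinatewise by one in
$\Sigma_H$, so $\Reg_T(\mathcal M_H)=\Reg_T(\Sigma_H)$. For $\cC\subseteq\Sigma_H$
and an integer $a\ge0$, define the moment and its spread by
\[
\mu_a(\m)\triangleq\sum_{i=1}^Hi^am_i,\qquad
\Delta_a(\cC)\triangleq\sup_{\m,\m'\in\cC}|\mu_a(\m)-\mu_a(\m')|\le H^a.
\]
The \emph{order} of $\cC$ is the least $r\ge1$ with $\Delta_r(\cC)>0$. Let
$\rho(\cC)\in[1,\infty]$ be the least $\rho$ such that $\m\le\rho\m'$ coordinatewise
for all $\m,\m'\in\cC$, with $\rho(\cC)=\infty$ if no finite value works.

\begin{lemma}[Possible orders]
\label{lem:order}
Every $\cC\subseteq\Sigma_H$ with at least two elements has an order $r\le H-1$. For
every $r\ge1$, some two-element class $\cC\subseteq\Sigma_{r+1}$ has order $r$ and
$\rho(\cC)=3$.
\end{lemma}

The following formal calculation motivates the definition. If a controller follows
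a smooth parameter path $\m(t)\in\Sigma_H$, then the share of $w_s$ that it spends is
\[
\sum_{i=1}^Hm_i(s+i)\approx1+\frac{d}{ds}\mu_1(\m(s))
+\frac1{2!}\frac{d^2}{ds^2}\mu_2(\m(s))+\cdots.
\]
In a class of order $r$, a path that changes over $n$ rounds overspends by about
$\Delta_r/n^r$. Learning at this speed costs about $n$, and curvature will let us
pay only the square of the overspending in each round. Balancing $n$ against
$T\Delta_r^2/n^{2r}$ suggests the rate $(\Delta_r^2T)^{1/(2r+1)}$.

\section{Online Moment-Tree Controller}
\label{sec:controller}

Fix $r\ge1$ and a nonempty $\cC\subseteq\Sigma_H$ with $\Delta_a(\cC)=0$ for $a<r$.
Put
\begin{equation}
\label{eq:B}
\Delta\triangleq\Delta_r(\cC),\qquad
B\triangleq2+\log\min\{\rho(\cC),T^2\}.
\end{equation}
Below, $c$ and $C$ are positive constants that depend only on $r$ and may change
between occurrences. Two such constants, a small $c_0$ and a large $C_0$, are fixed
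in the appendices. Define
\[
Q\triangleq(T/H)^{1/(2r+3)},\qquad\kappa\triangleq c_0/B,\qquad
\beta\triangleq C_0Q^{-2r-2}.
\]
The controller and the lemmas about it assume that $H$ is a power of two,
$2\le H\le T$, and $\beta\le1/2$. The proof of Theorem~\ref{thm:upper} reduces to
this case.

Let $J$ be the least positive integer with $(2^JQH)^{2r+1}\ge\kappa^3\Delta^2T$, and
let $K\triangleq J+\log_2H$. Since $\Delta\le T^r$, we have $K\le C\log T$. Set
\begin{equation}
\label{eq:scales}
H_k\triangleq2^{J-k}H,\quad n_k\triangleq QH_k\quad(0\le k\le K),\qquad
\eta_k\triangleq\frac{\kappa}{n_k}\Bigl(\frac1{k^2}+\frac1K\Bigr)\quad(k\in[K]).
\end{equation}
Thus $n_k\ge1$ and $\sum_k\eta_kn_k\le3\kappa$.

\paragraph{Policy tree}
The nodes are nonempty sets of parameters. The root is
\[
\cC^\circ\triangleq\bigl\{(1-1/T)\m+\mathbf1/(HT):\m\in\cC\bigr\}.
\]
The nodes at depth $k$, which form the set $\cV_k$, are obtained by partitioning each
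node at depth $k-1$ as follows.
\begin{itemize}
\item For $1\le k<J$, use at most $4^r$ parts, on each of which $\mu_r$ varies by at
most $4^{-rk}\Delta$.
\item For $J\le k\le K$, cut $[H]$ into consecutive intervals $I$ of length $H_k$,
and define the local moments
\[
\mu_{I,a}(\m)\triangleq\sum_{i\in I}\Bigl(\frac{i-\min I}{H_k}\Bigr)^am_i,
\qquad0\le a\le2r+1.
\]
Partition according to the values of all the integers
$\lfloor HT^2\mu_{I,a}(\m)\rfloor$.
\end{itemize}
Choose a representative $\m^v\in v$ for each node $v$. Write $v^-$ for the parent of
$v$, $\operatorname{ch}(v)$ for its children, and $v_j$ for its ancestor at depth
$j$, with $v_k=v$ for $v\in\cV_k$.

\paragraph{Nested exponential weights}
Each leaf $v\in\cV_K$ has the score $V_t(v)\triangleq\sum_{s<t}\ell_s(v)$, where
$\ell_s$ is defined in \eqref{eq:ell}. Scores of internal nodes and weights are
\begin{align}
V_t(v)&\triangleq\frac1{\eta_k}\log\Bigl(\frac1{|\operatorname{ch}(v)|}
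\sum_{v'\in\operatorname{ch}(v)}e^{\eta_kV_t(v')}\Bigr),&&v\in\cV_{k-1},
\label{eq:scores}\\
p_t(v)&\triangleq\frac{e^{\eta_k(V_t(v)-V_t(v^-))}}{|\operatorname{ch}(v^-)|},
\qquad P_t(v)\triangleq\prod_{j=1}^kp_t(v_j),&&v\in\cV_k.
\label{eq:weights}
\end{align}
Then $P_t$ is a distribution on the leaves, and $\E_t$ denotes expectation under it.
After round $t\in[T]$, set
\begin{equation}
\label{eq:ell}
\ell_t(v)\triangleq\log\frac{f_t(u_t(\m^v))}
{\sum_{v'\in\cV_K}P_t(v')f_t(u_t(\m^{v'}))},\qquad v\in\cV_K.
\end{equation}
Put $\ell_t=0$ for $t\notin[T]$, so that the weights are defined for all integers
$t$.

\paragraph{Smoothing in time}
Fix a $C^\infty$ probability density $\omega$ supported in $[1,2]$. For real $z$ and
$v\in\cV_k$, define
\begin{equation}
\label{eq:smooth}
\tp_z(v)\triangleq\frac1{n_k}\int\omega\Bigl(\frac{z-y}{n_k}\Bigr)
p_{\lfloor y\rfloor}(v)\,dy,\qquad
\tP_z(v)\triangleq\prod_{j=1}^k\tp_z(v_j).
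\end{equation}
The root has $P_t=\tP_z=1$. The values $\tp_z$ sum to one over each set of siblings,
and $\tp_z(v)$ involves only weights $p_t(v)$ with $t\le z-n_k$.

\paragraph{Action selection}
For integers $s$ and $0\le k\le K$, let
\[
Z_s^k\triangleq\sum_{i=1}^H\sum_{v\in\cV_k}\tP_{s+i}(v)m^v_i,\qquad
N_s\triangleq e^{4K\beta}\max\{1,Z_s^J\}.
\]
Since $n_k\ge H$ for $k\le J$, the number $N_s$ is known at time $s$. The controller
plays
\begin{equation}
\label{eq:action}
u_t\triangleq\sum_{i=1}^H\frac{\bar m_{t,i}}{N_{t-i}}\,w_{t-i},\qquad
\bar\m_t\triangleq\sum_{v\in\cV_K}\tP_t(v)\m^v.
\end{equation}
This rule is causal. It allocates the share $Z_s^K/N_s$ of the arrival $w_s$. The
numerator is not yet known at time $s$, but the next lemma, proved in
Appendix~\ref{app:controller}, shows that it never exceeds the denominator.

\begin{lemma}[Feasibility]
\label{lem:feasible}
For every input sequence and every $s$, we have $Z_s^K\le N_s$. Hence the actions
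\eqref{eq:action} are feasible.
\end{lemma}

\section{Regret Upper Bounds}
\label{sec:upper}

Proofs for this section are in Appendix~\ref{app:upper}.

\begin{theorem}[Regret without a gain bound]
\label{thm:upper}
Let $r\ge1$, $2\le H\le T$, and $\alpha>0$. Let $\cC\subseteq\Sigma_H$ be nonempty
with $\Delta_a(\cC)=0$ for $a<r$, and define $\Delta$ and $B$ by \eqref{eq:B}. Some
deterministic causal feasible controller satisfies
\begin{equation}
\label{eq:upper}
\Reg_T(\cC)\le C\Bigl[\bigl(B^{2r-2}\Delta^2T\bigr)^{1/(2r+1)}
+H\,(T/H)^{1/(2r+3)}\log^4T\Bigr]
\end{equation}
for all arrivals and all positive concave $f_1,\ldots,f_T$. The constant $C$ depends
only on $r$.
\end{theorem}

The proof tracks how much the policies disagree in round $t$, measured by
\[
h_t\triangleq\bigl(\E_t(e^{\ell_t/2}-1)^2\bigr)^{1/2}.
\]
Because the learning rates are small, averaging the policies earns a surplus
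$\sum_th_t^2$.

\begin{lemma}[Regret of the nested weights]
\label{lem:nested}
For every leaf $v$,
\[
\sum_{t=1}^T\ell_t(v)\le C\Bigl(\frac{n_0}\kappa+QH\log^4T\Bigr)-\sum_{t=1}^Th_t^2.
\]
\end{lemma}

Half of the surplus pays for the smoothing. The other half offsets the cost of
dividing by $N_s$.

\begin{lemma}[Cost of smoothing]
\label{lem:delay}
We have
\[
-\sum_{t=1}^T\log\sum_{v\in\cV_K}\tP_t(v)e^{\ell_t(v)}\le\frac12\sum_{t=1}^Th_t^2.
\]
\end{lemma}

\begin{lemma}[Cost of feasibility]
\label{lem:normalize}
We have
\[
\sum_{t=1}^T\max_{t-H\le s<t}\log N_s
\le\frac12\sum_{t=1}^Th_t^2+C\Bigl(\frac{n_0}\kappa+QH\log T\Bigr).
\]
\end{lemma}

\section{Minimax Regret Lower Bound}
\label{sec:lower}

We now show that the term $(\Delta^2T)^{1/(2r+1)}$ is necessary for every class of
order $r$. Proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[Lower bound for classes of order $r$]
\label{thm:lower}
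For each $r\ge1$ there are constants $c_r,C_r>0$ with the following property. Let
$\cC\subseteq\Sigma_H$ have order $r$, let $\Delta=\Delta_r(\cC)$, and suppose that
\begin{equation}
\label{eq:nu}
\nu\triangleq(\Delta^2T)^{1/(2r+1)}\ge C_rH^{r+1}/\Delta.
\end{equation}
For every $\alpha>0$ and every causal feasible controller $\mathcal A$, some
deterministic sequence of arrivals in $[0,1]$ and Shannon costs gives
\[
\E_{\mathcal A}\bigl[\Reg_T(\cC)\bigr]\ge c_r\nu.
\]
This holds even if $\mathcal A$ knows all arrivals in advance and sees $\gamma_t$
before choosing $u_t$. Moreover, there is an $\alpha\in(0,1)$, depending only on
$\cC$ and $T$, with $(1-\alpha)^{-1}=\Theta_r(\nu)$, for which all gains can be taken
in $[0,6/5]$.
\end{theorem}

\begin{corollary}[All SDAC policies]
\label{cor:full}
There are universal constants $c,C,T_0>0$ such that, for $\alpha>0$, $T\ge T_0$, and
$2\le H\le T$,
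\[
cH^{2/3}T^{1/3}\le\MM_T(\mathcal M_H)
\le C\bigl(H^{2/3}T^{1/3}+H^{4/5}T^{1/5}\log^4T\bigr).
\]
Thus $\MM_T(\mathcal M_H)=\Theta(H^{2/3}T^{1/3})$ if also $H\le T/\log^{30}T$.
Furthermore, $\MM_T(\mathcal M_\infty)\ge cT$.
\end{corollary}

\begin{corollary}[Moment hierarchy]
\label{cor:hierarchy}
Fix $H<\infty$ and a class $\cC\subseteq\Sigma_H$ with at least two elements. Let $r$
be its order, and define $\Delta$ and $B$ by \eqref{eq:B}. For all sufficiently large
$T$ and every $\alpha>0$,
\[
c\,(\Delta^2T)^{1/(2r+1)}\le\MM_T(\cC)
\le C\,B^{\frac{2r-2}{2r+1}}(\Delta^2T)^{1/(2r+1)},
\]
where $c$ and $C$ depend only on $r$. The factor involving $B$ is bounded in $T$ if
$r=1$ or $\rho(\cC)<\infty$, and it is always $O(\log T)$. Each of the rates
$\Theta(T^{1/3}),\Theta(T^{1/5}),\Theta(T^{1/7}),\ldots$ is the minimax regret of some
two-element class.
\end{corollary}

For example, fixing the mean holding time while leaving its variance free changes
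the exponent from $1/3$ to $1/5$.

The fixed-fraction policy $u_t=q\alpha x_t$ is the SDAC policy with
$m_i=q(1-q)^{i-1}$ for $i\ge1$ \cite{sdac}. Its mean holding time is $1/q$. Let
$\mathcal K(q_0)$ be the class of these policies with $q_0\le q\le1$.

\begin{corollary}[Fixed-fraction policies]
\label{cor:fraction}
For $q_0\in(0,1)$, $T\ge T_0(q_0)$, and every $\alpha>0$,
\[
\MM_T(\mathcal K(q_0))=\Theta\bigl((1/q_0-1)^{2/3}T^{1/3}\bigr),
\]
with universal implied constants.
\end{corollary}

\begin{remark}[The constraint causes the polynomial regret]
Suppose that the condition $u_t\le\alpha x_t$ is dropped and $\cC$ is finite. Average
the actions $u_t(\m)$ with weights proportional to $\prod_{s<t}f_s(u_s(\m))$. By
concavity and telescoping, the regret is at most $\log|\cC|$, as in \cite{cover}. The
proof of Theorem~\ref{thm:lower} uses only two policies.
\end{remark}

\section{Discussion and Extensions}

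\paragraph{Fixed retention and bounded gains}
Suppose that $\alpha<1$ and that the costs are Shannon costs with
$\gamma_t\le\Gamma$, where $\Gamma\ge1$. Take
$H=\lceil\log(\Gamma T)/(1-\alpha)\rceil$. As in \cite{sdac}, truncating a parameter
in $\mathcal M_\infty$ changes each action by at most $\alpha^{H+1}\le1/(\Gamma T)$,
so it changes the total cost by at most one. For all large $T$,
Theorem~\ref{thm:upper} then gives
\[
\Reg_T(\mathcal M_\infty)\le C\Bigl(\frac{\log(\Gamma T)}{1-\alpha}\Bigr)^{2/3}T^{1/3}.
\]
For these costs, this improves the bounds of \cite{sdac,cumulative} in both $T$ and
$\Gamma$. We do not claim that it is optimal for fixed $\alpha$ and $\Gamma$.
Theorem~\ref{thm:lower} shows that an $o(T^{1/3})$ bound can be uniform neither in
$\Gamma$, for any $\alpha$, nor in $\alpha$, for $\Gamma\ge6/5$.

\paragraph{Retention $\alpha\ge1$}
The extension to $\alpha\ge1$ in \cite{sdac} requires every comparator to withdraw at
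least a preset fraction of its state. For our costs, Lemma~\ref{lem:rescale} makes
this unnecessary. The results therefore include the lossless battery of unlimited
capacity.

\paragraph{Remaining questions}
The policy tree can have $T^{O(H)}$ leaves, and we do not know whether
\eqref{eq:upper} can be attained in time polynomial in $H$ and $T$. We also do not
know whether the factor involving $B$ is needed when $r\ge2$.

\section{Conclusion}
With logarithmic utilities and unrestricted gains, the $\sqrt T$ regret of storage
control against finite-memory SDAC policies improves to $T^{1/3}$. For memory at
least two, it improves no further. For a fixed class of finite-memory policies that
spend each arrival in full, the exponent is set by the first moment of the holding
time on which they disagree. That moment measures the resource deficit caused by
moving slowly from one policy to another.

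\appendices

\section{Proofs for Holding-Time Moments}
\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:rescale}]
Multiplying \eqref{eq:dynamics} by $b\alpha^{-t}$ gives
$\hat x_{t+1}=\hat x_t-\hat u_t+\hat w_t$ and $0\le\hat u_t\le\hat x_t$. Also
$b\alpha^{-t}u_t(\m)=\sum_im_i\hat w_{t-i}$ and $\hat f_t(\hat u_t)=f_t(u_t)$. With
retention one, nonnegative actions are feasible exactly when
$\sum_{s\le t}u_s\le\sum_{s<t}w_s$ for all $t$. Under \eqref{eq:diagonal},
\[
\sum_{s\le t}u_s=\sum_{s<t}w_s\sum_{i=1}^{t-s}\theta_{s+i,i}\le\sum_{s<t}w_s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
The moments $\mu_0,\ldots,\mu_{H-1}$ determine $\m$ because the Vandermonde matrix is
invertible. This proves the first claim. For the second, take
\[
m_i^\pm=2^{-r}\binom r{i-1}\Bigl(1\pm\frac{(-1)^i}2\Bigr),\qquad i\in[r+1].
\]
The sum $\sum_i(-1)^i\binom r{i-1}i^a$ is an $r$-th finite difference of $i^a$, up to
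sign. It vanishes for $0\le a<r$ and equals $\pm r!$ for $a=r$. Thus
$\m^\pm\in\Sigma_{r+1}$, the pair has order $r$, and every ratio $m_i^+/m_i^-$ is $3$
or $1/3$.
\end{proof}

\section{Proofs for the Online Controller}
\label{app:controller}

We require $c_0\le1/2112$, so that $66\kappa B\le1/32$ and $\eta_k\le1/2$. The
constants $C$ in this appendix do not depend on $c_0$.

Any $\m,\m'\in\cC^\circ$ satisfy $\m\le\min\{\rho(\cC),HT\}\m'$. By \eqref{eq:scale}
and \eqref{eq:ell},
\begin{equation}
\label{eq:basic}
|\ell_t|\le B,\qquad\E_te^{\ell_t}=1,\qquad\E_te^{\ell_t/2}=1-h_t^2/2.
\end{equation}
Define $D_t(v)\triangleq V_{t+1}(v)-V_t(v)$. For $v\in\cV_k$ with $k\ge1$, let
$g_t(v)\triangleq|D_t(v)-D_t(v^-)|$. Then \eqref{eq:weights} gives
\begin{equation}
\label{eq:step}
\bigl|\log p_{t+1}(v)-\log p_t(v)\bigr|=\eta_kg_t(v).
\end{equation}
Inside $\E_t$, the symbol $v_k$ denotes the depth-$k$ ancestor of the random leaf,
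and $\E_t[\,\cdot\mid v]$ conditions on the leaf lying below $v$.

\begin{lemma}[One-step movement]
\label{lem:step}
For every node $v$ and integer $t$,
\begin{equation}
\label{eq:sandwich}
\E_t[\ell_t\mid v]\le D_t(v)\le2\log\E_t[e^{\ell_t/2}\mid v].
\end{equation}
Moreover, $g_t\le2B$ and, for $k\in[K]$,
\begin{equation}
\label{eq:gmoments}
\E_tg_t(v_k)\le8(h_t+Bh_t^2),\qquad\E_tg_t(v_k)^2\le16B^2h_t^2.
\end{equation}
\end{lemma}

\begin{proof}
At a leaf, $D_t=\ell_t$. For $v\in\cV_{k-1}$, \eqref{eq:scores} and
\eqref{eq:weights} give
\[
D_t(v)=\frac1{\eta_k}\log\sum_{v'\in\operatorname{ch}(v)}p_t(v')e^{\eta_kD_t(v')}.
\]
Since $0<\eta_k\le1/2$, the power-mean inequality places this value between
$\sum p_t(v')D_t(v')$ and $2\log\sum p_t(v')e^{D_t(v')/2}$. Induction from the leaves
proves \eqref{eq:sandwich}. In particular, $|D_t|\le B$ and $g_t\le2B$.

Let $\zeta=e^{\ell_t/2}-1$ and $Y=\max\{|\ell_t|,2|\zeta|\}$. By \eqref{eq:sandwich}
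and $\log(1+y)\le y$, we have $|D_t(v)|\le\E_t[Y\mid v]$. If $\zeta\ge-1/2$, then
$Y\le4|\zeta|$. Otherwise $Y\le B$ and $2|\zeta|>1$. Since $B\ge2$, both cases give
\[
Y\le4|\zeta|+4B\zeta^2,\qquad Y\le2B|\zeta|.
\]
Now use $\E_t\zeta^2=h_t^2$, Jensen's inequality, and
$g_t(v_k)\le|D_t(v_k)|+|D_t(v_{k-1})|$.
\end{proof}

For the analysis only, define the movement near time $t$ by
\[
A_t(v)\triangleq\eta_k\sum_{s\in\mathbb Z:\,|s-t|\le5n_k}g_s(v),\qquad
S_t(v)\triangleq\sum_{j=1}^kA_t(v_j),\qquad v\in\cV_k.
\]
The first sum has at most $11n_k$ terms. Therefore
\begin{equation}
\label{eq:Ssmall}
S_t(v)\le22B\sum_j\eta_jn_j\le66\kappa B\le1/32.
\end{equation}
We abbreviate $S_t(v_K)$ to $S_t$ inside $\E_t$.

\begin{lemma}[Regularity of the smoothed weights]
\label{lem:regular}
Let $k\in[K]$, $v\in\cV_k$, $t\in\mathbb Z$, and $|z-t|\le2n_k$. Then
\begin{equation}
\label{eq:regular}
\Bigl|\log\frac{\tP_z(v)}{P_t(v)}\Bigr|\le S_t(v),\qquad
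\bigl|\partial_z^a\tP_z(v)\bigr|\le Cn_k^{-a}S_t(v)P_t(v)\quad(1\le a\le2r+2).
\end{equation}
In addition,
\begin{equation}
\label{eq:Smoments}
\sum_{t=1}^T\E_tS_t\le C\kappa\sum_{t=1}^T(h_t+Bh_t^2),\qquad
\sum_{t=1}^T\E_tS_t^2\le C(\kappa B)^2\sum_{t=1}^Th_t^2.
\end{equation}
\end{lemma}

\begin{proof}
Fix $j\le k$, so that $n_j\ge n_k$. By \eqref{eq:step},
\begin{equation}
\label{eq:window}
\bigl|\log p_s(v_j)-\log p_t(v_j)\bigr|\le A_t(v_j)\qquad\text{if }|s-t|\le5n_j.
\end{equation}
Every index $\lfloor y\rfloor$ that contributes to $\tp_z(v_j)$ lies in this window.
Hence $|\log(\tp_z(v_j)/p_t(v_j))|\le A_t(v_j)$, and summing over $j$ gives the first
bound in \eqref{eq:regular}.

For $a\ge1$ we have $\int\omega^{(a)}=0$. We may therefore subtract $p_t(v_j)$ inside
the integral after differentiating \eqref{eq:smooth}, which gives
\[
|\partial_z^a\tp_z(v_j)|
\le\|\omega^{(a)}\|_1n_j^{-a}\bigl(e^{A_t(v_j)}-1\bigr)p_t(v_j)
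\le Cn_k^{-a}A_t(v_j)p_t(v_j).
\]
The product rule writes $\partial_z^a\tP_z(v)$ as a sum over maps $[a]\to[k]$, which
assign each derivative to a factor. A map with image $U$ contributes at most
$Ce^{S_t(v)}n_k^{-a}P_t(v)\prod_{j\in U}A_t(v_j)$ in absolute value. Each $U$ is the
image of at most $a^a$ maps, and
\[
\sum_{\emptyset\ne U\subseteq[k]}\ \prod_{j\in U}A_t(v_j)\le e^{S_t(v)}-1\le2S_t(v).
\]
This proves the second bound in \eqref{eq:regular}.

By \eqref{eq:window} and \eqref{eq:Ssmall}, $P_t(v)\le2P_s(v)$ for $v\in\cV_k$ and
$|s-t|\le5n_k$. Since $g_s(v_k)$ depends only on the depth-$k$ ancestor, we can apply
\eqref{eq:gmoments} at time $s$. With Cauchy--Schwarz for the second moment, we get
\[
\E_tA_t(v_k)\le16\eta_k\sum_{|s-t|\le5n_k}(h_s+Bh_s^2),\qquad
\E_tA_t(v_k)^2\le CB^2\eta_k^2n_k\sum_{|s-t|\le5n_k}h_s^2.
\]
Each $s$ lies in at most $11n_k$ windows, and $h_s=0$ for $s\notin[T]$. Thus
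\[
\sum_t\E_tA_t(v_k)\le C\eta_kn_k\sum_s(h_s+Bh_s^2),\qquad
\Bigl(\sum_t\E_tA_t(v_k)^2\Bigr)^{1/2}\le CB\eta_kn_k\Bigl(\sum_sh_s^2\Bigr)^{1/2}.
\]
Sum over $k$, using Minkowski's inequality for the second bound and
$\sum_k\eta_kn_k\le3\kappa$ for both.
\end{proof}

For a nonroot node $v$, put $\boldsymbol\delta^v\triangleq\m^v-\m^{v^-}$. The values
$\tP_z$ of the children of a node sum to the value of that node. Hence
\begin{equation}
\label{eq:telescope}
Z_s^0=1,\qquad
Z_s^k-Z_s^{k-1}=\sum_{v\in\cV_k}\sum_{i=1}^H\tP_{s+i}(v)\delta_i^v.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
Fix $J<k\le K$, a node $v\in\cV_k$, and one of the intervals $I$ used at depth $k-1$.
Both $\m^v$ and $\m^{v^-}$ belong to $v^-$, and all their coordinates are at least
$1/(HT)$. With $W\triangleq\sum_{i\in I}(m_i^v+m_i^{v^-})$, it follows that
\[
|\mu_{I,a}(\boldsymbol\delta^v)|\le\frac1{HT^2}\le\frac WT\le Q^{-2r-2}W,
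\qquad0\le a\le2r+1.
\]
Let $t=s+\min I$. The interval has length $H_{k-1}=2n_k/Q\le2n_k$. By
\eqref{eq:regular} and \eqref{eq:Ssmall},
\[
H_{k-1}^a|\partial_z^a\tP_z(v)|\le CQ^{-a}P_t(v),
\qquad t\le z\le t+H_{k-1},\quad0\le a\le2r+2.
\]
Expand $z\mapsto\tP_z(v)$ at $t$ to degree $2r+1$. The polynomial terms produce the
local moments of $\boldsymbol\delta^v$, so
\begin{align*}
\Bigl|\sum_{i\in I}\tP_{s+i}(v)\delta_i^v\Bigr|
&\le CP_t(v)\Bigl(\sum_{a=0}^{2r+1}|\mu_{I,a}(\boldsymbol\delta^v)|
+Q^{-2r-2}\sum_{i\in I}|\delta_i^v|\Bigr)\\
&\le CQ^{-2r-2}P_t(v)W
\le C_0Q^{-2r-2}\sum_{i\in I}\tP_{s+i}(v)\bigl(m_i^v+m_i^{v^-}\bigr).
\end{align*}
The last step uses $P_t(v)\le2\tP_{s+i}(v)$, and it defines $C_0$. Summing over $I$
and $v$ in \eqref{eq:telescope} gives
$Z_s^k-Z_s^{k-1}\le\beta(Z_s^k+Z_s^{k-1})$. Since $\beta\le1/2$,
\[
Z_s^k\le\frac{1+\beta}{1-\beta}Z_s^{k-1}\le e^{4\beta}Z_s^{k-1}.
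\]
Therefore $Z_s^K\le e^{4K\beta}Z_s^J\le N_s$. This is \eqref{eq:diagonal} for
$\theta_{t,i}=\bar m_{t,i}/N_{t-i}$.
\end{proof}

\section{Proofs for the Regret Upper Bounds}
\label{app:upper}

The proofs of Lemmas~\ref{lem:delay} and~\ref{lem:normalize} each impose one more
upper bound on $c_0$. Both bounds involve only constants from
Appendix~\ref{app:controller} and $r$, so they do not depend on $c_0$.

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
Let $d_k$ be the logarithm of the largest number of children of a node at depth
$k-1$. By \eqref{eq:scores}, $V_{T+1}(v_k)\le V_{T+1}(v_{k-1})+d_k/\eta_k$. At the
root, $V_1=0$, and \eqref{eq:sandwich} and \eqref{eq:basic} give
$D_t\le2\log(1-h_t^2/2)\le-h_t^2$. Thus
\[
\sum_{t=1}^T\ell_t(v)=V_{T+1}(v)\le\sum_{k=1}^K\frac{d_k}{\eta_k}-\sum_{t=1}^Th_t^2.
\]
For $k<J$, we have $d_k\le r\log4$ and $1/\eta_k\le k^22^{-k}n_0/\kappa$. These depths
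contribute at most $Cn_0/\kappa$. For $k\ge J$, each local moment lies in $[0,1]$, so
\[
d_k\le(2r+2)\frac H{H_k}\log(HT^2+1),\qquad\frac1{\eta_k}\le\frac{KQH_k}\kappa.
\]
These depths contribute at most $CK^2QH\log T/\kappa\le CQH\log^4T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
On the leaves, let $\chi=\tP_t/P_t-1$ and $\zeta=e^{\ell_t/2}-1$. Then $\E_t\chi=0$,
and \eqref{eq:regular} and \eqref{eq:Ssmall} give $|\chi|\le2S_t\le1/16$. Using
\eqref{eq:basic} and $2|\chi\zeta|\le\zeta^2/16+16\chi^2$, we obtain
\[
\sum_{v\in\cV_K}\tP_t(v)e^{\ell_t(v)}
=1+\E_t\bigl[\chi(2\zeta+\zeta^2)\bigr]\ge1-\frac{h_t^2}8-16\E_t\chi^2.
\]
Since $h_t^2\le2$, the two subtracted terms total less than $1/2$. The inequality
$-\log(1-y)\le2y$ on $[0,1/2]$ now gives
\[
-\log\sum_{v\in\cV_K}\tP_t(v)e^{\ell_t(v)}\le\frac{h_t^2}4+128\,\E_tS_t^2.
\]
By \eqref{eq:Smoments}, the last term sums to at most $Cc_0^2\sum_th_t^2$. Choose
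$c_0$ so that $Cc_0^2\le1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normalize}]
Fix $t\in[T]$, $t-H\le s<t$, $k\in[J]$, and $v\in\cV_k$. By the assumption on $\cC$
and the construction of depth $k-1$,
\[
\mu_a(\boldsymbol\delta^v)=0\quad(0\le a<r),\qquad
|\mu_r(\boldsymbol\delta^v)|\le4^{-r(k-1)}\Delta,\qquad
\|\boldsymbol\delta^v\|_1\le2.
\]
Every $z\in[s,s+H]$ satisfies $|z-t|\le H\le n_k$. Expanding $\tP_z(v)$ at $s$ to
degree $r$ and applying \eqref{eq:regular} gives
\[
\Bigl|\sum_{i=1}^H\tP_{s+i}(v)\delta_i^v\Bigr|
\le CS_t(v)P_t(v)\Bigl[\frac{4^{-r(k-1)}\Delta}{n_k^r}
+\Bigl(\frac H{n_k}\Bigr)^{r+1}\Bigr].
\]
Since $S_t$ does not decrease along a path from the root,
$\sum_{v\in\cV_k}S_t(v)P_t(v)\le\E_tS_t$. Since $n_k=2^{-k}n_0$ and $n_J=QH$, the two
terms in brackets form geometric series over $k\in[J]$. Hence \eqref{eq:telescope}
yields
\[
\log N_s\le4K\beta+|Z_s^J-1|
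\le4K\beta+C\bigl(\Delta n_0^{-r}+Q^{-r-1}\bigr)\E_tS_t.
\]
The right-hand side does not depend on $s$. By \eqref{eq:Smoments},
\[
\sum_{t=1}^T\max_{t-H\le s<t}\log N_s\le4KT\beta+\theta\sum_{t=1}^T(h_t+Bh_t^2),
\qquad\theta\triangleq C\kappa\bigl(\Delta n_0^{-r}+Q^{-r-1}\bigr).
\]
Because $\Delta\le H^r\le n_0^r$, we have $\theta B\le2Cc_0$. Choose $c_0$ so that this
is at most $1/4$. Together with $\theta h_t\le\theta^2+h_t^2/4$, this bounds the sum by
$4KT\beta+T\theta^2+\frac12\sum_th_t^2$. Finally, $TQ^{-2r-2}=QH$, and the definition
of $J$ gives $T\kappa^2\Delta^2n_0^{-2r}\le n_0/\kappa$. Thus
$4KT\beta+T\theta^2\le C(n_0/\kappa+QH\log T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Pad the parameters with zeros so that $H$ is a power of two. This less than doubles
$H$ and leaves the moments and $\rho(\cC)$ unchanged. If now $H>T$ or $\beta>1/2$, then
$T\le CH$. In that case, play the fixed policy $\mathbf1/H$. By \eqref{eq:scale}, its
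regret is at most $T\log H\le CH\log T$, which is within \eqref{eq:upper}.

Otherwise, use the controller of Section~\ref{sec:controller}, which is feasible by
Lemma~\ref{lem:feasible}. Fix $\m\in\cC$, let $\m^\circ$ be its image in $\cC^\circ$,
and let $v$ be the leaf containing $\m^\circ$. Since $H_K=1$,
\[
|m_i^v-m_i^\circ|\le1/(HT^2)\le m_i^\circ/T,\qquad i\in[H].
\]
Hence $\m^v\ge(1-1/T)^2\m$. By \eqref{eq:scale}, replacing $\m$ with $\m^v$ loses at
most $-2T\log(1-1/T)\le3$ in total.

Let $N=\max_{t-H\le s<t}N_s\ge1$. Then $u_t\ge u_t(\bar\m_t)/N$, so \eqref{eq:scale}
and concavity give
\[
f_t(u_t)\ge\frac1N\sum_{v'\in\cV_K}\tP_t(v')f_t(u_t(\m^{v'})).
\]
In terms of \eqref{eq:ell}, this says that
\[
\log\frac{f_t(u_t(\m^v))}{f_t(u_t)}
\le\ell_t(v)-\log\sum_{v'\in\cV_K}\tP_t(v')e^{\ell_t(v')}+\max_{t-H\le s<t}\log N_s.
\]
Sum over $t$ and apply Lemmas~\ref{lem:nested}--\ref{lem:normalize}. The terms in
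$h_t^2$ cancel, leaving
\[
\Reg_T(\cC)\le3+C\bigl(n_0/\kappa+QH\log^4T\bigr).
\]
By the minimality of $J$, $n_0\le2(\kappa^3\Delta^2T)^{1/(2r+1)}+2QH$. Substituting
$\kappa=c_0/B$ and using $B\le C\log T$ proves \eqref{eq:upper}.
\end{proof}

\section{Proofs for the Minimax Regret Lower Bound}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\m^+,\m^-\in\cC$ whose $r$-th moments differ by at least $\Delta/2$. At the
price of changing $c_r$ and $C_r$, we may assume that $\cC=\{\m^+,\m^-\}$ and
$\mu_r(\m^+)-\mu_r(\m^-)=\Delta$.

\emph{The instance.}
Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ that is supported in $[0,1/2]$
and is not identically zero. It is not a polynomial, so
$\varphi^{(r-1)}(z_0)\ne0$ for some $z_0\in(0,1/2)$. Let $n$ be an integer with
$2H\le n\le T$, to be chosen below. Put $M=\lfloor T/n\rfloor$ and
$j_0=\lceil z_0n\rceil$. Write each $t\le Mn$ as $t=kn+j$, where $0\le k<M$ is the
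block and $j\in[n]$. In lossless coordinates, set
\[
w_{kn+j}=2^k\varphi(j/n).
\]
Arrivals occur only in the first half of a block, and $H\le n/2$. Both policies
therefore spend each arrival within its own block. Their actions are
\[
u_t(\m^\pm)=\bar u_t\pm2^kd_j,\qquad
d_j\triangleq\frac12\sum_{i=1}^H(m_i^+-m_i^-)\,\varphi\Bigl(\frac{j-i}n\Bigr),
\]
where $\bar u_t\in[0,2^k]$ is the average of the two actions. We have $|d_j|\le1/2$
and $\sum_{j=1}^nd_j=0$.

Let $\xi_0,\ldots,\xi_{M-1}$ be independent uniform signs, independent of the
controller's randomness. Define
\[
\lambda_{kn+j}\triangleq\frac{2^{-k}}4\Bigl(1+\frac{\xi_k}2\mathbf1\{j>j_0\}\Bigr),
\qquad\gamma_t\triangleq\frac{\lambda_t}{1-\lambda_t\bar u_t}.
\]
For $t>Mn$, set $w_t=\bar u_t=\lambda_t=\gamma_t=0$. Since $\lambda_t\bar u_t\le3/8$,
the gains in block $k$ lie in $[0,\frac352^{-k}]$. They are chosen so that
\begin{equation}
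\label{eq:ratio}
\frac{1+\gamma_tu}{1+\gamma_t\bar u_t}=1+\lambda_t(u-\bar u_t),\qquad u\ge0.
\end{equation}
Let $G^{\mathrm{on}}$ and $G^\pm$ be the sums over $t$ of the logarithm of
\eqref{eq:ratio}, evaluated at $u=u_t$ and $u=u_t(\m^\pm)$, respectively. Then
$\Reg_T(\cC)=\max\{G^+,G^-\}-G^{\mathrm{on}}$.

\emph{The controller.}
Let $\mathcal F_t$ be generated by the controller's randomness and
$\lambda_1,\ldots,\lambda_t$. The arrivals are deterministic. Thus, even with the
additional information in the theorem, the leftover $y_t\triangleq x_t-u_t\ge0$ is
$\mathcal F_t$-measurable. Within a block, $\lambda_t$ is a martingale. At the end of
block $k$ it is at least $2^{-k}/8$, which is its value at the start of block $k+1$.
After the last block it is zero. Hence $\E[\lambda_{t+1}\mid\mathcal F_t]\le\lambda_t$
for all $t\in[T]$.

Since $u_t=y_{t-1}+w_{t-1}-y_t$, with $y_0=0$, summation by parts gives
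\[
\E\sum_{t=1}^T\lambda_tu_t
=\E\sum_{t=1}^T\lambda_tw_{t-1}+\E\sum_{t=1}^T(\lambda_{t+1}-\lambda_t)y_t
\le\E\sum_{t=1}^T\lambda_tw_{t-1}
=\E\sum_{t=1}^T\lambda_t\bar u_t.
\]
The last equality holds because $\E\lambda_t$ is constant on each block, and
$w_{t-1}$ and $\bar u_t$ have the same sum over each block. The inequality
$\log(1+z)\le z$ now gives $\E G^{\mathrm{on}}\le0$.

\emph{The comparators.}
Let $\sigma\triangleq\sum_{j>j_0}d_j$. We have $|\lambda_t2^kd_j|\le|d_j|\le1/2$, and
$\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Since $\sum_jd_j=0$,
\[
G^\pm\ge\pm\frac\sigma8\sum_{k=0}^{M-1}\xi_k-T\max_jd_j^2.
\]
Khintchine's inequality \cite{szarek} gives $\E|\sum_k\xi_k|\ge\sqrt{M/2}$, and
$M\ge T/(2n)$. Therefore
\begin{equation}
\label{eq:twoterms}
\E\Reg_T(\cC)\ge\frac{|\sigma|}{16}\sqrt{\frac Tn}-T\max_jd_j^2.
\end{equation}

\emph{The moments.}
The two policies have equal moments of orders $0,\ldots,r-1$. Taylor's theorem gives
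\[
d_j=\frac{(-1)^r\Delta}{2\,r!\,n^r}
\Bigl[\varphi^{(r)}(j/n)+O\Bigl(\frac{H^{r+1}}{\Delta n}\Bigr)\Bigr],
\]
with an implied constant that depends only on $r$. Comparison with an integral gives
\[
\frac1n\sum_{j=j_0+1}^n\varphi^{(r)}(j/n)=-\varphi^{(r-1)}(z_0)+O(1/n).
\]
Note that $H^{r+1}/\Delta\ge H$. Consequently, there is $C'\ge2$, depending only on
$r$, such that $n\ge C'H^{r+1}/\Delta$ implies
\[
|\sigma|\ge c\Delta n^{1-r},\qquad\max_j|d_j|\le C\Delta n^{-r}.
\]
For such $n$, \eqref{eq:twoterms} becomes
\[
\E\Reg_T(\cC)\ge n\bigl(c_1\varepsilon-C_1\varepsilon^2\bigr),
\qquad\varepsilon\triangleq(\nu/n)^{r+1/2},
\]
where $c_1,C_1>0$ depend only on $r$.

Take $n=\lceil L\nu\rceil$, with $L\ge1$ depending only on $r$ and large enough that
$\varepsilon\le c_1/(2C_1)$. If $C_r\ge C'$, then \eqref{eq:nu} gives
$n\ge C'H^{r+1}/\Delta\ge2H$. Also,
\[
T=\nu^{2r+1}/\Delta^2\ge\nu(\nu/H)^{2r}\ge C_r^{2r}\nu\ge n
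\]
once $C_r^{2r}\ge2L$. This choice of $n$ is therefore admissible. Since
$\varepsilon\ge(2L)^{-r-1/2}$, the expected regret is at least
$c_1n\varepsilon/2\ge c_r\nu$. Some fixed sign sequence attains at least the average.

\emph{The original coordinates.}
By Lemma~\ref{lem:rescale}, the corresponding instance with retention $\alpha$ has
arrivals $\alpha^tw_t/b$ and gains $b\alpha^{-t}\gamma_t$. For any $\alpha>0$, a large
$b$ places the arrivals in $[0,1]$. For $\alpha=2^{-1/n}$, take $b=1$. At $t=kn+j$, the
arrival is then $2^{-j/n}\varphi(j/n)\le1$, and the gain is at most
$2^{k+1}\cdot\frac352^{-k}=6/5$. For this choice,
$(1-\alpha)^{-1}=\Theta(n)=\Theta_r(\nu)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
The class $\Sigma_H$ has order one and $\Delta_1=H-1$, so the upper bound is
\eqref{eq:upper} with $r=1$. The ratio of its second term to $H^{2/3}T^{1/3}$ is
$(H/T)^{2/15}\log^4T$, which is at most one if $H\le T/\log^{30}T$.

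Condition \eqref{eq:nu} holds when $T\ge C''H$ for a universal $C''$, and
Theorem~\ref{thm:lower} then gives the lower bound. If $2C''\le T<C''H$, apply that
theorem to the subclass $\Sigma_{\lfloor T/C''\rfloor}$. This gives regret at least
$cT\ge cH^{2/3}T^{1/3}$. The same subclass gives the claim for $\mathcal M_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hierarchy}]
The order exists by Lemma~\ref{lem:order}. For a fixed class and large $T$, condition
\eqref{eq:nu} holds and the second term of \eqref{eq:upper} is smaller than the first.
Theorems~\ref{thm:upper} and~\ref{thm:lower} give the two bounds. The pairs in
Lemma~\ref{lem:order} give the final claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fraction}]
Let $H=\lceil2\log T/q_0\rceil$. Each $\m\in\mathcal K(q_0)$ has mass at most
$(1-q_0)^H\le T^{-2}$ beyond lag $H$. Let $\m'\in\Sigma_H$ be its truncation, rescaled
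to have sum one, and let $\cC$ be the class of these vectors. In lossless coordinates,
\begin{equation}
\label{eq:tail}
(1-T^{-2})\,u_t(\m')\le u_t(\m)\le u_t(\m')+b_t,\qquad
b_t\triangleq T^{-2}\sum_{s<t}w_s.
\end{equation}
The means $\mu_1(\m')$ lie in $[1,1/q_0]$. The mean equals one for $q=1$ and tends to
$1/q_0$ for $q=q_0$. Hence $\Delta_1(\cC)\to1/q_0-1$ as $T\to\infty$.

By \eqref{eq:scale} and the first inequality in \eqref{eq:tail},
$\Reg_T(\mathcal K(q_0))\ge\Reg_T(\cC)-1$. Since $H=O(\log T)$ for fixed $q_0$,
condition \eqref{eq:nu} holds for large $T$. Theorem~\ref{thm:lower} gives the lower
bound.

For the upper bound, simulate the controller of Theorem~\ref{thm:upper} for $\cC$ on
the positive concave functions $u\mapsto f_t(u+b_t)$. Call its actions $u_t'$, and play
$u_t=(1-1/T)u_t'+b_t$. The terms $b_t$ use at most a share $1/T$ of each arrival, so
these actions are feasible. By \eqref{eq:scale},
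$f_t(u_t)\ge(1-1/T)f_t(u_t'+b_t)$. The second inequality in \eqref{eq:tail} then bounds
$\Reg_T(\mathcal K(q_0))$ by two plus the right-hand side of \eqref{eq:upper} with
$r=1$. For fixed $q_0$, the second term there is $O(T^{1/5}\log^5T)=o(T^{1/3})$.
\end{proof}

\end{document}
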